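# Dithered Coordinate Descent for Linear Dimensionality Reduction and Margin-Based Classification: Global Convergence With Independent Non-Gaussian Nuisance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning a linear dimensionality reduction jointly with a nonlinear classifier is a nonconvex problem, and existing global guarantees rest on Gaussian or nearly spherical measurements. We prove global convergence without such symmetry. We assume that the bounded, $D$-dimensional measurement splits along unknown orthogonal subspaces into a signal of dimension at most $d$ and a nuisance that is independent of the signal and the label. Both distributions and the decision boundary are otherwise arbitrary. The margin-based loss is smooth, with positive curvature and a finite positive minimizer. The algorithm alternates between fitting the classifier and taking a gradient step on the reduction matrix. It differs from Stiefel manifold coordinate descent in that Gaussian dither is added to the $d$ features and the matrix grows freely from a small random start. With high probability it reaches the Bayes error to any prescribed accuracy. For fixed $d$, accuracy and distribution of signal and label, the numbers of samples and iterations are polynomial in $D$ and the measurement bound, though with large exponents. The guarantee extends to message passing in tree-structured sensor networks whose branches each admit such a splitting.

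**Index Terms**—Global convergence, linear dimensionality reduction, multi-index models, sensor networks, supervised classification.

## I. INTRODUCTION

A sensor that reports a few linear features spends less energy than one that reports everything it measures. The useful features depend on the classifier, and the classifier depends on the features. Varshney and Willsky [1] proposed learning the two together by alternately fitting a margin-based classifier and moving a projection matrix along the Stiefel manifold. They also showed how to carry out these steps by message passing on a tree.

Their work leaves open whether descent finds the right subspace. Their consistency argument assumes a global optimum, which their algorithm is not known to deliver. As evidence they give an experiment with two informative coordinates and six independent Gaussian ones, in which a poor initialization is corrected. Gaussianity matters here. With a single uniform nuisance coordinate, the risk can have arbitrarily many bad local minima (Section IV-A).

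In this paper we show that a modified descent succeeds for every bounded nuisance distribution that is independent of the signal and label. We add Gaussian dither to the features, drop the normalization of the matrix during training, and start near zero. The result holds for discrete steps on one finite training set. The signal may be discrete or singular, the nuisance coordinates may depend on each other in any way, and the decision boundary need not be smooth.

Three facts drive the proof. With dither, each step multiplies the matrix by an expansion, whatever the data distribution. A small nuisance component is damped, up to an error smaller than any fixed power of its size. Finally, slow expansion and slow damping together force all low-order conditional covariances between signal and label to be small, so the risk must be nearly optimal.

### A. Relationship to Prior Work

The closest result is that of Bietti, Bruna and Pillaud-Vivien [2]. They prove global convergence of population gradient flow on the Grassmann manifold, with the link function continually refitted, for standard Gaussian measurements and squared loss. Their time estimates are much sharper than ours. Gaussian measurements also underlie recent results on sample complexity and landscapes [3]–[5].

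Zweig, Pillaud-Vivien and Bruna [6] treat one index and a known link under exact or approximate spherical symmetry. Li and Ruan [7] show that a kernel-learning flow suppresses independent Gaussian noise variables. The independent-subspace model was studied by Vempala and Xiao [8], who use moment tensors and need a Gaussian nuisance or a moment separation between the two parts. We know of no earlier global guarantee for descent on a joint classification objective with general signal and nuisance distributions.

Several ingredients are borrowed. Training with noise is classical [9]. For mutual information, the gradient identity (6) goes back to Palomar and Verdú [10] and, with class labels, to Chen *et al.* [11]. Tracking signal and nuisance blocks from a small initialization is familiar from matrix factorization [12], [13]. The cumulant expansion is due to Barbour [14]. Our notion of order adapts the leap exponents of [3] and [15]. The main new steps are Lemmas 3 and 4, which do the work that Gaussianity of the data does in [2].

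### B. Organization of Paper

Section II gives the formulation, the algorithm, and the main theorem with its proof. Section III treats networks and unknown linear mixtures. Section IV gives examples and an extension to unbounded measurements. Section V lists open questions.

## II. GLOBAL CONVERGENCE FOR MARGIN-BASED CLASSIFICATION

### A. Formulation

Let $(x_j,y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^D\times\{\pm1\}$, and let $d\le D$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\sigma_j$ for the $j$th largest singular value.

**Assumption 1.** There is an orthogonal matrix $[U\ V]$, where $U$ has $k$ columns and $1\le k\le d$, such that the nuisance $N=V^TX$ is independent of $(S,Y)$, where $S=U^TX$ is the signal. Moreover $|S|\le b$ and $|X|\le\rho$, with $b\ge1$.

The matrices $U$ and $V$ are unknown. The Bayes rule is the sign of $\eta_*=E[Y\mid S]=E[Y\mid X]$, and we denote its error probability by $P_*$.

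**Assumption 2.** The loss $\ell$ is infinitely differentiable, has $\ell''>0$, and attains its minimum at some $z_0>0$.

Examples are the squared loss and the penalized logistic loss $\log(1+e^{-z})+\lambda z^2$ with $\lambda>0$. The hinge loss is excluded.

For $u\in[-1,1]$, let $H(u)$ be the minimum over $z$ of $\frac{1+u}2\ell(z)+\frac{1-u}2\ell(-z)$. The minimizer $z(u)$ lies in $[-z_0,z_0]$ and is smooth by the implicit function theorem. Differentiating, with $z=z(u)$, gives

$$
\omega(u):=-H''(u)=-\tfrac12\big(\ell'(z)+\ell'(-z)\big)z'(u)=\frac{(\ell'(z)+\ell'(-z))^2}{2[(1+u)\ell''(z)+(1-u)\ell''(-z)]}. \tag{1}
$$

Hence $0<\omega_-\le\omega\le\omega_+<\infty$ for constants depending only on $\ell$.

The dither $W$ is a standard Gaussian vector in $\mathbb R^d$, independent of everything else, with density $\gamma$. The training objective is

$$
L_n(\varphi,A)=\frac1n\sum_{j=1}^nE_W\,\ell\big(y_j\varphi(A^Tx_j+W)\big),\qquad A\in\mathbb R^{D\times d}. \tag{2}
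$$

The dither takes the place of the regularization term in [1].

The running time depends on a property of $(S,Y)$ alone. By a *monomial* we mean a monomial in the coordinates of $S/b$.

**Definition.** The pair $(S,Y)$ has *order $q\ge1$ at accuracy $\delta$, with constant $\kappa>0$*, if the following holds for every $B\in\mathbb R^{k\times d}$. With $T_B=B^TS+W$, if $E(\eta_*-E[Y\mid T_B])^2\ge\delta^2$, then some monomial $f$ of degree at most $q$ satisfies

$$
E\,|\operatorname{Cov}(f,Y\mid T_B)|\ge\kappa. \tag{3}
$$

This is not a further restriction. Proposition 2 shows that every bounded pair has a finite order at every accuracy, and gives cases where $q$ does not depend on $\delta$. The elliptical example of [1] has $q=2$.

### B. Coordinate Descent Minimization

For fixed $A$, pointwise minimization of (2) gives $\varphi=z(\hat\eta)$, where

$$
\hat\eta(t)=\frac{\sum_jy_j\gamma(t-A^Tx_j)}{\sum_j\gamma(t-A^Tx_j)}. \tag{4}
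$$

With this $\varphi$ fixed, we take a gradient step:

$$
A\leftarrow A-\frac\tau n\sum_{j=1}^nx_jg_j^T,\qquad g_j=E_W\big[y_j\ell'\big(y_j\varphi(A^Tx_j+W)\big)\nabla\varphi(A^Tx_j+W)\big]. \tag{5}
$$

After $I$ steps we recompute (4) and output $\hat y(x)=\operatorname{sign}E_W\hat\eta(A_I^Tx+W)$. By a QR factorization of $A_I$, this is a Stiefel projection followed by a deterministic $d$-dimensional decision rule.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(S,Y)$ have order $q$ at accuracy $\delta$ with constant $\kappa$. There are constants $\rho_0=\rho_0(d,q,\ell)$ and $C_\ell$ with the following property. Let the bound $\rho$ be an integer with $\rho\ge\max\{\rho_0,D,b,1/\delta,1/\kappa\}$. Draw the entries of $A_0$ independently from $\mathcal N(0,\rho^{-10})$, and take*

$$
\tau=\rho^{-30q},\qquad I=\rho^{45q},\qquad n\ge\rho^{140qd}.
$$

*Then, with probability at least $1-7d^2/\rho$ over the training set and $A_0$,*

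$$
\Pr[Y\ne\hat y(X)]\le P_*+C_\ell\,\delta\qquad\text{and}\qquad|V^TA_I|\le2\rho^{-4}.
$$

The exponents are not optimized. Some growth with $q$ is expected, since low-degree methods need on the order of $D^{q/2}$ samples already in the Gaussian model [3].

The rest of this section proves the theorem. Throughout, $C$ denotes constants depending only on $(d,q,\ell)$, and $\rho$ is large in terms of them.

Fix $A$. Let $T=A^TX+W$, with density $p$, and let $\|h\|^2=E|h(T)|^2$. For a bounded function $F$ of $(X,Y)$, define the following functions of $t$:

$$
\langle F\rangle=E[F\mid T=t],\qquad\eta=\langle Y\rangle,\qquad c_F=\langle FY\rangle-\langle F\rangle\eta .
$$

Differentiating $\langle F\rangle=E[F\gamma(t-A^TX)]/p(t)$ gives $\nabla\langle F\rangle=\operatorname{Cov}(F,A^TX\mid T=t)$. In particular, $\nabla\eta=A^Tc_X$.

Let $L$ be the population version of (2). For fixed $A$, it is minimized by $\varphi=z(\eta)$, with value $R(A)=EH(\eta(T))$. The first-order condition defining $z$ gives

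$$
Y\ell'(Y\varphi)=\tfrac12\big(\ell'(\varphi)+\ell'(-\varphi)\big)(Y-\eta).
$$

Together with (1), this yields

$$
-\nabla_AL(\varphi,A)=E[\omega(\eta)\,c_X\nabla\eta^T]=G(A)A,\qquad G(A):=E[\omega(\eta)\,c_Xc_X^T]\succeq0. \tag{6}
$$

Since $|c_X|\le\rho$ and $\nabla\eta=-\operatorname{Cov}(Y,W\mid T)$, we have $|G(A)A|\le C\rho$.

These facts do not use independence, so they also hold for the empirical distribution. Thus (5) reads $A\leftarrow A+\tau\hat G(A)A$, where $\hat G$ is the empirical version of $G$, and $|\hat G(A)A|\le C\rho$.

Because $|\varphi|\le z_0$, the map $a\mapsto E\ell(y\varphi(a+W))$ is a Gaussian smoothing of a bounded function and has bounded Hessian. Using $R(A+M)\le L(\varphi,A+M)$, we obtain

$$
R(A+M)\le R(A)-\operatorname{tr}\big(M^TG(A)A\big)+C\rho^2|M|^2. \tag{7}
$$

Finally, let $e(A)=E(\eta_*-\eta(T))^2$. Since $\eta(T)=E[\eta_*\mid T]$, Taylor's formula gives

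$$
\tfrac12\omega_-e(A)\le R(A)-EH(\eta_*)\le\tfrac12\omega_+e(A). \tag{8}
$$

### C. Stability and Smoothness

**Lemma 1.** *Let $\Psi$ be a matrix-valued function that is bounded by $\Lambda$ and $\Lambda$-Lipschitz on a subset $\mathcal B$ of the centered Euclidean ball of radius two. Let $p,p'$ be densities, let $u,u'$ be $\mathcal B$-valued functions, and put $\Delta=\int(|p-p'|+|pu-p'u'|)$. Then*

$$
\int p|u-u'|\le2\Delta,\qquad\Big|\int p\Psi(u)-\int p'\Psi(u')\Big|\le3\Lambda\Delta .
$$

*Proof:* Integrate the pointwise bounds $p|u-u'|\le|pu-p'u'|+2|p-p'|$ and $|p\Psi(u)-p'\Psi(u')|\le\Lambda p|u-u'|+\Lambda|p-p'|$. ∎

Call a smooth function $h$ of $t$ *tame* if $E|\nabla^jh(T)|^m\le C_{j,m}$ for all $j\ge0$ and $m\ge1$, with constants independent of $A$, $D$, $\rho$ and the data distribution.

If $|F|\le1$, then $\langle F\rangle$ is tame. Indeed, the $j$th derivatives of $p$ and $p\langle F\rangle$ are bounded by $C_j\,p(t)E[(1+|W|)^j\mid T=t]$, and the quotient rule and Jensen's inequality apply. Products and derivatives of tame functions are tame, and so is $\omega(\eta)$.

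**Lemma 2.** *If $h$ is tame and $0\le j\le20q$, then $\|\nabla^jh\|\le\rho^j(\|h\|+C\tau^2)$.*

*Proof:* Given $X$, expand $w\mapsto h(A^TX+w)$ in Hermite polynomials. Let $\nu_l$ be the expected squared norm of its component of degree $l$. Then

$$
\|\nabla^jh\|^2=\sum_l l(l-1)\cdots(l-j+1)\,\nu_l .
$$

Tameness therefore gives $\sum_ll^{60q}\nu_l\le C$. Since $(l/\rho^2)^j\le1+(l/\rho^2)^{60q}$, we obtain $\rho^{-2j}\|\nabla^jh\|^2\le\|h\|^2+C\rho^{-120q}$. ∎

### D. Damping of the Nuisance

Write $A_S=U^TA$ and $A_N=V^TA$. Set $\sigma=\rho^{-6}/2$ and $\epsilon=4\rho^{-3}$, and define the region

$$
\mathcal R=\{A:\ |A_N|\le2\rho^{-4},\ \sigma_k(A_S)\ge\sigma\}.
$$

For $A\in\mathcal R$, the centered vector $Z=A_N^T(N-EN)$ satisfies $|Z|\le\epsilon$. Translating $T$ by a constant changes none of the quantities below, so we may write

$$
T=T_0+Z,\qquad T_0=A_S^TS+W.
$$

Let $K$ be the covariance matrix of $Z$, and put

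$$
s=\|c_S\|,\qquad v=\|K^{1/2}\nabla\eta\|.
$$

These measure the rates of expansion of $A_S$ and of damping of $A_N$. For Gaussian $Z$, Stein's identity would give $c_Z=-K\nabla\eta$ exactly. The next lemma retains the consequences of that identity for every distribution of $Z$.

**Lemma 3.** *For $A\in\mathcal R$ and every monomial $f$, including $f=1$,*

$$
E[\omega(\eta)\,c_Z^T\nabla\eta]\le-\tfrac12\omega_-v^2+C\tau^2, \tag{9}
$$

$$
\|c_{fZ}\|\le C\epsilon(v+\|c_f\|)+C\tau. \tag{10}
$$

*Proof:* Let $\mathcal K_j$ be the $j$th cumulant tensor of $Z$, and let $r=20q$. For a smooth vector field $\Phi$,

$$
E[Z^T\Phi(Z)]=\sum_{j=1}^r\frac1{j!}\,\mathcal K_{j+1}\cdot E\nabla^j\Phi(Z)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C\epsilon^{r+2}\int_0^1E|\nabla^{r+1}\Phi(uZ)|\,du, \tag{11}
$$

where the dot denotes full contraction.

To verify (11), first let $\Phi$ be a polynomial of degree at most $r$. The remainder is then zero, as one sees by comparing coefficients in $\nabla M_Z=M_Z\nabla\log M_Z$, where $M_Z$ is the moment generating function. For general $\Phi$, subtract its Taylor polynomial of degree $r$ at zero. For $0\le j\le r$, the $j$th derivative of the difference at $Z$ is at most $\epsilon^{r+1-j}\int_0^1|\nabla^{r+1}\Phi(uZ)|\,du$. Since $|\mathcal K_{j+1}|\le C\epsilon^{j+1}$, (11) follows.

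Now let $h$ be a tame vector field. Because $Z$ is independent of $(S,Y,W)$, we may condition on the latter and apply (11) to

$$
\Phi(a)=f\cdot\big(Y-\eta(T_0+a)\big)\,h(T_0+a).
$$

After averaging, the left side is $E[h^Tc_{fZ}]$.

For the remainder, tameness gives $|\nabla^{r+1}\Phi(uZ)|\le\Theta(T_0+uZ)$ for a function $\Theta$ with $\|\Theta\|\le C$. Given $X$, the point $T_0+uZ$ is obtained from $T$ by shifting $W$ by a vector of length at most one. Cauchy–Schwarz against the Gaussian likelihood ratio gives $E\Theta(T_0+uZ)\le e^{1/2}\|\Theta\|$. The averaged remainder is thus at most $C\epsilon^{r+2}\le C\tau^2$.

Expand the $j$th term of (11) by Leibniz's rule, with $l$ derivatives falling on $Y-\eta$. There are three kinds of terms.

1. For $l=0$, the term is a constant multiple of $E[c_f\,\mathcal K_{j+1}\cdot\nabla^jh]$. By Lemma 2 and $\epsilon\rho\le1$, its magnitude is at most $C\epsilon\|c_f\|\|h\|+C\tau^2$.

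2. For $j=l=1$, the term is $-E[f\,h^TK\nabla\eta]$.

3. For $j\ge2$ and $l\ge1$, the term is a constant multiple of $E[f\,\mathcal K_{j+1}\cdot(\nabla^l\eta\otimes\nabla^{j-l}h)]$.

To bound the third kind, write cumulants as sums of products of moments and apply Cauchy–Schwarz. For vectors $a,a'$ and unit vectors $u_i$, this gives

$$
|\mathcal K_{j+1}[a,a',u_1,\dots,u_{j-1}]|\le C\epsilon^{j-1}|K^{1/2}a|\,|K^{1/2}a'|.
$$

Expand the contraction in an eigenbasis of $K$, and apply Lemma 2 to the tame functions $K^{1/2}\nabla\eta$ and $K^{1/2}h$. The magnitude of the term is at most

$$
C\epsilon^{j-1}\big\|\nabla^{l-1}(K^{1/2}\nabla\eta)\big\|\,\big\|\nabla^{j-l}(K^{1/2}h)\big\|\le C(\epsilon\rho)^{j-1}v\,\|K^{1/2}h\|+C\tau^2 .
$$

Collecting terms,

$$
\big|E[h^Tc_{fZ}]+E[f\,h^TK\nabla\eta]\big|\le C\rho^{-2}v\|K^{1/2}h\|+C\epsilon\|c_f\|\|h\|+C\tau^2. \tag{12}
$$

For (9), take $f=1$, so that $c_f=0$, and $h=\omega(\eta)\nabla\eta$. For (10), take $h=c_{fZ}$. Since $\|K^{1/2}h\|\le\epsilon\|h\|$, (12) gives $\|h\|^2\le C\epsilon(v+\|c_f\|)\|h\|+C\tau^2$, which implies (10). ∎

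### E. Convergence of the Descent

We first show that the two rates cannot both be small away from the optimum.

**Lemma 4.** *If $A\in\mathcal R$ and $s+v\le\rho^{-7q}$, then $e(A)\le2\delta^2$.*

*Proof:* Put $\tilde S=S/b$. Let $m_j$ be the maximum of $\|c_f\|$ over monomials of degree at most $j$, so that $m_1\le s$.

The gradient of $c_f$ is the third conditional cumulant of $f$, $Y$ and $A_S^TS+Z$:

$$
\nabla c_f=bA_S^T\big(c_{f\tilde S}-\langle f\rangle c_{\tilde S}-\langle\tilde S\rangle c_f\big)+\big(c_{fZ}-\langle f\rangle c_Z-\langle Z\rangle c_f\big).
$$

Lemma 2 bounds the left side, and (10) bounds the last parenthesis. Since $b\,\sigma_k(A_S)\ge\sigma$, we can solve for $c_{f\tilde S}$ and obtain

$$
m_{j+1}\le Cm_j+C\sigma^{-1}(\rho m_j+v+\tau)\le C\rho^7(m_j+v+\tau).
$$

By induction, $m_q\le C\rho^{7(q-1)}(s+v+\tau)\le C\rho^{-7}$.

Next replace $T$ by $T_0$. Since $\int|\gamma(t-a)-\gamma(t)|\,dt\le|a|$, Lemma 1 applies to the conditional mean of $(f,Y,fY)$ with $\Delta\le3\epsilon$. Hence every monomial of degree at most $q$ satisfies

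$$
E|\operatorname{Cov}(f,Y\mid T_0)|\le m_q+C\epsilon<\kappa .
$$

By the definition of order, $E(\eta_*-E[Y\mid T_0])^2<\delta^2$. Applying Lemma 1 again, to $e(A)=E\eta_*^2-E\eta(T)^2$, gives $e(A)\le\delta^2+C\epsilon\le2\delta^2$. ∎

**Proposition 1.** *Let $|A_0|\le\rho^{-4}$ and $\sigma_k(U^TA_0)\ge\rho^{-6}$. Suppose that*

$$
A_{i+1}=A_i+\tau\big(G(A_i)A_i+\mathcal E_i\big),\qquad|\mathcal E_i|\le\tau,\qquad0\le i<I.
$$

*Then every iterate lies in $\mathcal R$, and $e(A_I)\le2(\omega_++1)\delta^2/\omega_-$.*

*Proof:* Each step has length at most $C\rho\tau$, and $\tau I=\rho^{15q}$. Hence $|A_i|\le\rho^{17q}$ throughout.

Suppose that $A_0,\dots,A_{J-1}\in\mathcal R$ for some $J\le I$. We show that $A_J\in\mathcal R$. Sums below run over $i<J$, and $s_i,v_i$ denote $s,v$ at $A_i$.

*The nuisance block.* By (6),

$$
\operatorname{tr}\big(A_N^TV^TG(A)A\big)=E[\omega(\eta)\,c_Z^T\nabla\eta]. \tag{13}
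$$

Thus (9) gives $|A_{N,i+1}|^2\le|A_{N,i}|^2-\omega_-\tau v_i^2+C\rho^2\tau^2$. Summing,

$$
|A_{N,J}|^2+\omega_-\tau\sum v_i^2\le\rho^{-8}+C\rho^{2-15q}\le2\rho^{-8}. \tag{14}
$$

*The signal block.* Substitute $\nabla\eta=A_S^Tc_S+c_Z$ into (6). This gives

$$
A_{S,i+1}=(\mathrm{Id}+\tau\Gamma_i)A_{S,i}+\tau F_i, \tag{15}
$$

where $\Gamma_i=E[\omega c_Sc_S^T]$ and $F_i=E[\omega c_Sc_Z^T]+U^T\mathcal E_i$. By (10) and $s_i\le\rho$,

$$
0\preceq\tau\Gamma_i\preceq\mathrm{Id},\qquad\operatorname{tr}\Gamma_i\ge\omega_-s_i^2,\qquad|F_i|\le C\epsilon s_iv_i+C\rho\tau. \tag{16}
$$

Put $\phi_i=\tau|F_i|/\sigma$, which is at most $1/2$. Multiplication by $\mathrm{Id}+\tau\Gamma_i$ decreases no singular value. It multiplies the product $\mathcal V_i$ of the $k$ singular values of $A_{S,i}$ by $\det(\mathrm{Id}+\tau\Gamma_i)$. Adding $\tau F_i$ then lowers each singular value by at most $\sigma\phi_i$, which is at most a fraction $\phi_i$ of its value. Therefore

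$$
\log\mathcal V_{i+1}\ge\log\mathcal V_i+\tfrac12\omega_-\tau s_i^2-2k\phi_i .
$$

Let $Q=\tau\sum s_i^2$. Since $\mathcal V_0\ge\rho^{-6k}$ and $\mathcal V_J\le\rho^{17qk}$,

$$
Q\le C\log\rho+C\sum\phi_i .
$$

On the other hand, (14), (16) and Cauchy–Schwarz give

$$
\sum\phi_i\le C\frac\epsilon\sigma\sqrt Q\,\rho^{-4}+C\rho^{7-15q}\le C\rho^{-1}(\sqrt Q+1).
$$

Together these imply $Q\le C\log\rho$ and $\sum\phi_i\le1$. Hence $\sigma_k(A_{S,J})\ge2\sigma-\sigma\sum\phi_i\ge\sigma$. With (14), this proves $A_J\in\mathcal R$.

*The risk.* Taking $J=I$, we have $\tau\sum(s_i^2+v_i^2)\le C\log\rho$. Some iterate therefore has $s_i^2+v_i^2\le C\rho^{-15q}\log\rho$, and Lemma 4 applies to it. By (8), its excess risk is at most $\omega_+\delta^2$.

By (7), each later step increases $R$ by at most $C\rho^4\tau^2$. The total increase is at most $C\rho^{4-15q}\le\delta^2$. The lower bound in (8) completes the proof. ∎

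### F. Finite Training Data and Consistency

*Proof of Theorem 1:* We check the hypotheses of Proposition 1 and then bound the classification error.

*Initialization.* By Markov's inequality, $|A_0|\le\rho^{-4}/2$ except with probability $4d/\rho$.

The value $\sigma_k(U^TA_0)$ is at least $k^{-1/2}$ times the smallest distance from a row to the span of the other rows. Since $k\le d$, each such distance is below $u\rho^{-5}$ with probability at most $u$. Thus $\sigma_k(U^TA_0)\ge2\rho^{-6}$ except with probability $2k^{3/2}/\rho$.

*Sampling error.* Let $F=(Y,X/\rho,YX/\rho)$. Let $\Delta_n(A)$ be the quantity $\Delta$ of Lemma 1 for $(p,\langle F\rangle)$ and its empirical version, and set $\beta=\rho^{-50q}$.

For fixed $A$ with $|A|\le\rho^{17q}$, a pointwise variance bound gives

$$
E\Delta_n(A)\le\frac3{\sqrt n}\int\sup_{|a|\le\rho^{18q}}\gamma(t-a)\,dt\le\frac{C\rho^{18qd}}{\sqrt n}\le\frac\beta3 .
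$$

Changing one sample changes $\Delta_n(A)$ by at most $6/n$. The bounded differences inequality therefore gives

$$
\Pr[\Delta_n(A)>2\beta/3]\le\exp(-n\beta^2/162).
$$

The function $\Delta_n$ is $6\rho$-Lipschitz. The ball $|A|\le\rho^{17q}$ has a $\beta/(18\rho)$-net of size at most $\exp(C\rho\log\rho)$, while $n\beta^2\ge\rho^{40}$. Hence $\Delta_n\le\beta$ on the whole ball, except with probability $1/\rho$.

The iterates stay in this ball, because $|\hat G(A)A|\le C\rho$. The integrand of $G$ is a function of $\langle F\rangle$ whose size and Lipschitz constant are at most $C\rho^2$. Lemma 1 thus gives

$$
|\hat G(A)A-G(A)A|\le C\rho^2\beta\,\rho^{17q}\le\tau/2. \tag{17}
$$

Proposition 1 now applies, and it gives the stated bound on $V^TA_I$.

*Classification error.* The excess error equals $E[|\eta_*|\,\mathbf 1\{\hat y\ne\operatorname{sign}\eta_*\}]$. By Jensen's inequality and Lemma 1, it is at most

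$$
E\big|\eta_*-E_W\hat\eta(A_I^TX+W)\big|\le\sqrt{e(A_I)}+\int p|\eta-\hat\eta|\le\sqrt{e(A_I)}+2\beta\le C_\ell\delta .
$$

The three failure probabilities sum to at most $7d^2/\rho$. ∎

A pair of order $q$ also has every larger order, with the same $\kappa$. Let $q=q_n\to\infty$ slowly enough that

$$
\rho_n=\lfloor n^{1/(140q_nd)}\rfloor\ge\max\{\rho_0(d,q_n,\ell),\,q_n\}
$$

for all large $n$. By Theorem 1 and Proposition 2(a), the error then converges in probability to $P_*$ for every fixed distribution satisfying Assumption 1. This is consistency of the computed classifier, with no assumption that a global optimum is found.

## III. GLOBAL CONVERGENCE IN TREE-STRUCTURED NETWORKS

### A. Multisensor Networks

Place the sensors on a tree whose root is a fusion center holding the labels. A *branch* consists of a child of the root and all its descendants. Give branch $a$ a width $d_a$, and let $d=\sum_ad_a$.

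Sensor $i$ in branch $a$ measures $x_{i,j}\in\mathbb R^{D_i}$ and stores a matrix $A^{(i)}\in\mathbb R^{D_i\times d_a}$. It sends its parent the vector

$$
\tilde x_{i,j}=A^{(i)T}x_{i,j}+\sum_{i'\text{ child of }i}\tilde x_{i',j}.
$$

The fusion center thereby receives $A^Tx_j$, where $A$ is block diagonal with one block per branch. It computes (4) and returns to each branch the corresponding slice of $g_j$. Each sensor then performs its own rows of (5).

In each iteration, every link of branch $a$ carries $nd_a$ numbers in each direction. The resulting update is

$$
A\leftarrow A+\tau\,\Pi\big(\hat G(A)A\big),
$$

where $\Pi$ sets the off-diagonal blocks to zero. Only the diagonal blocks are initialized at random. A serial network is a single branch, and a parallel network has one sensor per branch.

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 hold with $U$ and $V$ block diagonal over the branches, and that branch $a$ has at most $d_a$ signal coordinates. Then the conclusions of Theorem 1 hold for the network algorithm.*

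The signals of different branches may be arbitrarily dependent, and so may their nuisances.

*Proof:* Lemmas 1–4 concern a fixed matrix and are unchanged. The map $\Pi$ is an orthogonal projection, so the step-length bound, the use of (7), and (17) remain valid.

Since $VV^TA$ is block diagonal, (13) still holds with $\Pi(G(A)A)$ in place of $G(A)A$. Since $A_S$ is block diagonal, (15) holds with $\Gamma_i$ and $F_i$ replaced by their block-diagonal parts. This replacement preserves (16).

Finally, the initial singular value bound applies within each block, because each block has no more rows than columns. ∎

### B. Unknown Linear Mixtures

Signal and nuisance need not be orthogonal in the raw data. Suppose that each branch observes an unknown invertible linear mixture of its signal and nuisance, with nonsingular covariance. The centralized problem is the case of one branch.

Let $X$ be the measurement after exact whitening within each branch. Signal and nuisance are uncorrelated, so each block of $X$ is an orthogonal image of its separately whitened signal and nuisance. Thus $X$ has the splitting required by Theorem 2.

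**Corollary 1.** *Let $b,\rho,q,\delta,\kappa$ satisfy the hypotheses of Theorem 2 for this $X$. Run the algorithm on data whitened by the sample covariance of each branch. Then its error is at most $P_*+C_\ell\delta$ with probability at least $1-8d^2/\rho$.*

*Proof:* The algorithm and its initialization are equivariant under blockwise rotations. Up to such a rotation, the data used are $Mx_j$, where $M^{-2}$ is the block-diagonal sample covariance of $X$. We have $E|M^{-2}-\mathrm{Id}|\le C\rho^2/\sqrt n$, so $|M-\mathrm{Id}|\le\rho^{-60q}$ except with probability $1/\rho$.

The matrices $A'=MA$ follow the recursion $A'\leftarrow A'+\tau M^2\Pi(\hat G(A')A')$. This adds at most $C\rho^{1-60q}\le\tau/2$ to the error in (17). The initial conditions were verified with a factor of two to spare, so the preceding proofs apply to $A'$. ∎

## IV. EXAMPLES AND RESULTS

### A. Illustrative Example

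Consider the undithered population risk on the Stiefel manifold, minimized over all decision functions. If $N$ is Gaussian, scaling $A_N$ down never increases this risk, because the old features can be simulated from the new ones by adding independent noise. This helps explain the experiment in [1]. The property fails for other nuisances.

Let $S$ and $N$ be independent and uniform on $[0,1]$, and let $\eta_*=\cos(2\pi\nu S)$ for a large integer $\nu$. Use the squared loss, and project onto the direction $(1,t)$ with $t=u/\nu>0$.

Given $S+tN=a\in[t,1]$, the signal is uniform on $[a-t,a]$. Hence

$$
E[Y\mid S+tN=a]=\frac{\sin\pi u}{\pi u}\cos\big(2\pi\nu(a-t/2)\big).
$$

The feature has density one on $[t,1]$, and its remaining values have probability $t$. The risk is continuous in $u$ and equals

$$
1-\frac12\Big(\frac{\sin\pi u}{\pi u}\Big)^2+O\Big(\frac{1+u}\nu\Big).
$$

For any $J$ and all sufficiently large $\nu$, each interval $j<u<j+1$ with $1\le j\le J$ therefore contains a local minimum of risk above $0.94$. The global minimum is $1/2$.

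Nevertheless, $\operatorname{Cov}(S^2,Y)=1/(2\pi^2\nu^2)\ne0$. By Proposition 2(c) below, Theorem 1 applies with $q=2$.

### B. Order of a Classification Problem

**Proposition 2.** *Let $S$ be bounded.*

*(a) The pair $(S,Y)$ has a finite order at every accuracy.*

*(b) If $Y=\operatorname{sign}P(S)$ for a polynomial $P$ of degree $q$ with $\Pr[P(S)=0]=0$, then the pair has order $q$ at every accuracy.*

*(c) Let $S$ have a density. Suppose that for every subspace $\mathcal S\subseteq\mathbb R^k$ whose projection $S_{\mathcal S}$ has $E[Y\mid S_{\mathcal S}]\ne\eta_*$, some monomial of degree at most $q$ has $\operatorname{Cov}(f,Y\mid S_{\mathcal S})\not\equiv0$. Then the pair has order $q$ at every accuracy.*

*Proof:* Write $\eta=E[Y\mid T_B]$ and $e=E(\eta_*-\eta)^2$, and suppose that $e\ge\delta^2$.

(a) Polynomials are dense in $L^2$ of a compactly supported measure. Choose $P=\sum_fa_ff$ within $\delta/2$ of $\eta_*$ in $L^2$. Then

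$$
\sum_fa_f\,E\operatorname{Cov}(f,Y\mid T_B)=E[(\eta_*-\eta)P]\ge e-\tfrac12\delta\sqrt e\ge\tfrac12\delta^2 .
$$

So (3) holds for any $\kappa$ with $2\kappa\sum_f|a_f|\le\delta^2$.

(b) Let $(S',Y')$ be a conditionally independent copy of $(S,Y)$ given $T_B$, so that $\Pr[Y\ne Y']=e/2$. Choose $u>0$ with $\Pr[|P(S)|<u]\le\delta^2/4$. Then

$$
E\operatorname{Cov}(P(S),Y\mid T_B)=E\big[|P(S)-P(S')|\,\mathbf 1\{Y\ne Y'\}\big]\ge u\delta^2/4 .
$$

Expanding $P$ in monomials gives (3).

(c) By the singular value decomposition, observing $T_B$ is equivalent to observing

$$
T_j=\cos\theta_j\,(O^TS)_j+\sin\theta_j\,W_j,\qquad j=1,\dots,k,
$$

for an orthogonal matrix $O$ and angles $\theta_j\in(0,\pi/2]$. Allowing $\theta_j=0$ makes this family compact.

The vector $T$ consists of $k$ coordinates of an orthogonal image of $(S,W_1,\dots,W_k)$, and orthogonal maps act continuously on $L^1(\mathbb R^{2k})$. By Lemma 1, both $e$ and the left side of (3) are continuous in $(O,\theta)$.

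If no $\kappa>0$ worked, some member of the compact family would have $e\ge\delta^2$ and all conditional covariances up to degree $q$ equal to zero. For $\theta_j>0$, the derivative of $\eta$ in $t_j$ is a multiple of $\operatorname{Cov}((O^TS)_j,Y\mid T)$, and so it vanishes.

Thus $\eta$ depends only on the noiseless coordinates, which form a projection $S_{\mathcal S}$. Consequently $E[Y\mid S_{\mathcal S}]=\eta\ne\eta_*$, while

$$
\operatorname{Cov}(f,Y\mid S_{\mathcal S})=E[\operatorname{Cov}(f,Y\mid T)\mid S_{\mathcal S}]=0
$$

for all $f$ of degree at most $q$. This contradicts the hypothesis. ∎

### C. Unbounded Measurements

**Corollary 2.** *Fix $d$, a loss satisfying Assumption 2, and a pair $(S,Y)$. Suppose that $S$ has a density and finite moments of all orders, and that the subspace condition of Proposition 2(c) holds for $q$. For each $D$, let $X$ have the splitting of Assumption 1, with boundedness replaced by $E|N|^j\le C_jD^{j/2}$ for all $j$. Run the algorithm with $\rho=D$ and $n=D^{140qd}$. Then its error converges in probability to $P_*$ as $D\to\infty$.*

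*Proof:* Condition on $|S|\le b:=D^{1/(2q)}$ and $|N|\le D/2$. This preserves independence and gives $|X|\le D$ for large $D$. The discarded probability is smaller than every power of $1/D$. Hence the original and conditioned training sets can be coupled to agree with probability tending to one, and the error of any classifier changes by $o(1)$.

It remains to check the order. Use unnormalized monomials $f$ of $S$. Cutting $f$ off at $|S|\le b_0$ changes $E|\operatorname{Cov}(f,Y\mid T_B)|$ by at most $2E[|f|\mathbf 1\{|S|>b_0\}]$, uniformly in $B$. The continuity argument of Proposition 2(c) therefore still applies. It gives a constant $\kappa_0>0$ for the original distribution at accuracy $\delta/2$.

By the same cutoff and Lemma 1, conditioning changes these covariances and $e$ by $o(1)$, uniformly in $B$. For large $D$, the conditioned pair thus has order $q$ at accuracy $\delta$, with $\kappa=\kappa_0/(2b^q)\ge1/D$. Theorem 1 now applies for each fixed $\delta$. ∎

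The corollary includes every Gaussian multi-index model with binary labels and at most $d$ indices. To see this, choose $q$ so that the Hermite coefficient tensors of $\eta_*$ up to degree $q$ span all directions on which $\eta_*$ depends. If the conditional covariances in Proposition 2(c) vanish, these tensors are supported on $\mathcal S$, and so $E[Y\mid S_{\mathcal S}]=\eta_*$.

## V. CONCLUSION

With dither and a small initialization, alternating between a margin-based classifier and a linear reduction reaches the Bayes error to any prescribed accuracy. This holds for every bounded nuisance independent of the signal and label, provided that $d$ is at least the signal dimension. The guarantee is retained under message passing on a tree.

Three questions remain open. Independence of the nuisance is stronger than the existence of a lossless projection assumed in [1], and our proof does not cover that weaker hypothesis. The hinge and unpenalized logistic losses fall outside Assumption 2. Finally, our sample and iteration counts are far from practical, so they do not establish a saving in total training communication.
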